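\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Loss}{\mathrm{Loss}_{M,P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the $L_2$ error bound for data-driven
Fourier-mixture density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Dang--Entoma bound on the expected squared $L_2$
error of a Gaussian--Laplace mixture fitted to an empirical characteristic
function (CF). The training data are viewed as a step function of the frequency.
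One deterministic inequality bounds the distance from a CF to this step function
in terms of its misfit at the training nodes. Applied to the fitted CF and to
the true CF, it yields the truncation, training, discretization and sampling
terms together, with no loss in the constants and no added assumptions. The same
argument gives the bound for resampled dependent data, with two coefficients
halved, and the bounds in higher dimensions.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A density estimator trained in Fourier space sees the data only through finitely
many noisy values of a characteristic function (CF). Its accuracy, however, is
judged on the whole real line. An error analysis must therefore pass from a
finite table of residuals to an integral norm.

Two lines of earlier work bear on this question. The first inverts a damped or
truncated empirical CF. Watson and Leadbetter \cite{WL} studied the mean
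integrated squared error of such estimators in the Fourier domain, and Davis
\cite{Davis} studied the Fourier integral estimator, which uses a sharp cutoff.
General properties of the empirical CF are developed in \cite{FM}.

The second line fits a parametric CF by minimizing a distance; see
\cite{Heathcote} and, for mixtures fitted at finitely many frequencies,
\cite{Keriven,Gribonval}. For a known target CF, Du and Dang
\cite[Lemma~4.1]{DuDang} bounded the $L_2$ error of a Fourier-trained network by
applying a quadrature rule to the squared CF error. A two-dimensional version is
\cite[Lemma~4.2]{DangZhou}. Dang and Entoma \cite[Theorem~3.1]{DE} extended this
approach to Gaussian--Laplace mixtures trained on an empirical CF. Theirs is the
only proof of that theorem known to us.

This note reproves the theorem by treating the true CF as one more fit to the
training data. Its misfit is the sampling error, just as the misfit of the
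learned CF is the training error, so one estimate serves for both. We obtain the
following.
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=*]
\item For i.i.d.\ data, the full statement of \cite[Theorem~3.1]{DE} follows
from two applications of one elementary lemma. The quadrature and tail estimates
for the squared CF error, and the auxiliary exact loss, are no longer needed.
\item For pseudo-samples, only one expectation has to be recomputed. This gives
\cite[Theorem~4.1]{DE} with the training and sampling coefficients reduced from
$4$ to $2$.
\item In higher dimensions, only the volume and diameter of a cell change. This
gives \cite[Theorem~5.1]{DE}, whose proof is omitted there.
\end{itemize}
Comparing the fit and the truth with a common empirical object is the standard
device of minimum-distance estimation \cite{Wolfowitz,Yatracos,CA}. Our part is
the choice of that object: a piecewise-constant version of the truncated
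empirical CF behind the estimator in \cite{Davis}.

Section~\ref{sec:method} fixes the setting, and Section~\ref{sec:error} contains
the proof. Sections~\ref{sec:pseudo} and~\ref{sec:multi} treat the two
extensions, and Section~\ref{sec:conclusion} concludes.

\section{The Fourier-mixture method}
\label{sec:method}
\subsection{Data-driven setting}
The setting is that of \cite[Section~2]{DE}. Let $g$ be a probability density on
$\Rbb$ with CF $G(\eta)=\int e^{i\eta x}g(x)\,dx$, and write $\|\cdot\|$ for the
$L_2$ norm.

\begin{assumption}[Modelling assumptions]
\label{ass:model}
\leavevmode
\begin{enumerate}[noitemsep,topsep=2pt,label=(A\arabic*),leftmargin=*]
\item $X_1,\dots,X_M$ are independent draws from $g$.
\item $g\in L_\infty(\Rbb)$, and hence $g\in L_2(\Rbb)$.
\item $G$ is Lipschitz on each bounded interval.
\end{enumerate}
\end{assumption}

The one result we quote is Plancherel's theorem: $f\in L_1(\Rbb^d)$ is square
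integrable if and only if its Fourier transform $F$ is, and then
$\|F\|^2=(2\pi)^d\|f\|^2$.

\paragraph{Gaussian--Laplace mixtures.}
The model density $\widehat g_\theta$ is the mixture with CF
\begin{equation}
\label{eq:cf}
\widehat G_\theta(\eta)
=\sum_{k=1}^{K_{\mathcal G}}\beta_k^{(\mathcal G)}
 e^{i\eta\mu_k-\sigma_k^2\eta^2/2}
+\sum_{\ell=1}^{K_{\mathcal L}}\beta_\ell^{(\mathcal L)}
 \frac{e^{i\eta\nu_\ell}}{1+b_\ell^2\eta^2}.
\end{equation}
In the parameter set $\Theta$, the weights are nonnegative with sum one, and
\begin{equation}
\label{eq:Theta}
|\mu_k|,|\nu_\ell|\le\overline\mu,\qquad
0<\sigma_{\min}\le\sigma_k\le\sigma_{\max},\qquad
0<b_{\min}\le b_\ell\le b_{\max}.
\end{equation}
Each component has first absolute moment at most
$L_\Theta=\overline\mu+\max(\sigma_{\max},b_{\max})$. Since
$|e^{i\eta x}-e^{i\xi x}|\le|x|\,|\eta-\xi|$, every $\widehat G_\theta$ is
$L_\Theta$-Lipschitz.

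\subsection{Training window and loss}
Given $\varepsilon>0$, let $I=[-\eta',\eta']$ be any window such that
\begin{equation}
\label{eq:window}
\int_{\Rbb\setminus I}|G|^2\,d\eta<\varepsilon,\qquad
\sup_{\theta\in\Theta}\int_{\Rbb\setminus I}|\widehat G_\theta|^2\,d\eta
<\varepsilon.
\end{equation}
All large windows qualify, because $G\in L_2$ and, by $e^{-t}\le(1+t)^{-1}$ for
$t\ge0$,
\begin{equation}
\label{eq:envelope}
|\widehat G_\theta(\eta)|\le(1+s^2|\eta|^2)^{-1},\qquad
s=\min(\sigma_{\min}/\sqrt2,\;b_{\min}).
\end{equation}
Let $L_G$ be a Lipschitz constant of $G$ on $I$.

Fix a partition of $I$ into intervals $I_1,\dots,I_P$ of lengths
$\delta_p\le C_1/P$, and a deterministic node $\eta_p$ in the closure of each
$I_p$. The training data, and the misfit to them of an arbitrary function $H$,
are
\begin{equation}
\label{eq:data}
z_p=\frac1M\sum_{m=1}^Me^{i\eta_pX_m},\qquad
\MSE(H)=\frac1P\sum_{p=1}^P|H(\eta_p)-z_p|^2.
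\end{equation}
The training loss is
$\Loss(\theta)=\MSE(\widehat G_\theta)+\lambda R_{M,P}(\theta)$, where
$\lambda\ge0$ and $R_{M,P}$ is a mean absolute error. We use only that
$R_{M,P}\ge0$.

\section{Error analysis}
\label{sec:error}
\subsection{Distance to the training data}
Define the step function $S$ by
\[
S=z_p\ \text{ on }I_p,\qquad S=0\ \text{ outside }I.
\]

\begin{lemma}[Distance to the step function]
\label{lem:step}
Let $H$ be a CF that is $L$-Lipschitz on $I$ and satisfies
$\int_{\Rbb\setminus I}|H|^2\,d\eta<\varepsilon$. Then, for every sample,
\[
\|H-S\|^2<\varepsilon+C_1\,\MSE(H)+\frac{2LC_1^2}{P}.
\]
\end{lemma}

\begin{proof}
We have $|H|\le1$ and $|z_p|\le1$, and $t\mapsto t^2$ is $4$-Lipschitz on
$[0,2]$. Hence
\begin{equation}
\label{eq:cell}
|H(\eta)-z_p|^2\le|H(\eta_p)-z_p|^2+4L|\eta-\eta_p|,\qquad\eta\in I_p.
\end{equation}
So $I_p$ contributes at most $\delta_p|H(\eta_p)-z_p|^2+2L\delta_p^2$ to
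$\|H-S\|^2$, while $\Rbb\setminus I$ contributes less than $\varepsilon$. Add
these contributions and use $\delta_p\le C_1/P$.
\end{proof}

\subsection{Main error bound}

\begin{theorem}[Expected squared $L_2$ error; {\cite[Theorem~3.1]{DE}}]
\label{thm:main}
Let Assumption~\ref{ass:model} and \eqref{eq:window} hold. Let $\widehat\theta$
be any $\Theta$-valued random variable with
$\Ebb[\Loss(\widehat\theta)]\le\varepsilon_1$; in particular, it may be a
minimizer with $\Loss(\widehat\theta)\le\varepsilon_1$ almost surely. Then
\begin{equation}
\label{eq:main}
\Ebb\|g-\widehat g_{\widehat\theta}\|^2
<\frac1{2\pi}\Big(4\varepsilon+C_1\Big(2\varepsilon_1+\frac{2V_P}{M}\Big)
+\frac{C'C_1^2}{P}\Big),
\end{equation}
where $V_P=\frac1P\sum_{p=1}^P(1-|G(\eta_p)|^2)$ and $C'=4(L_G+L_\Theta)$.
\end{theorem}

\begin{proof}
Use Plancherel's theorem, and then Lemma~\ref{lem:step} with
$H=\widehat G_{\widehat\theta}$ and with $H=G$:
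\begin{align}
2\pi\|g-\widehat g_{\widehat\theta}\|^2
=\|G-\widehat G_{\widehat\theta}\|^2
&\le2\|\widehat G_{\widehat\theta}-S\|^2+2\|G-S\|^2\notag\\
&<4\varepsilon+2C_1\big(\MSE(\widehat G_{\widehat\theta})+\MSE(G)\big)
+\frac{C'C_1^2}{P}.
\label{eq:pathwise}
\end{align}
Both sides are bounded, so the inequality remains strict in expectation. By
hypothesis, $\Ebb\,\MSE(\widehat G_{\widehat\theta})\le\varepsilon_1$. Finally,
$z_p$ is the average of $M$ independent variables of modulus one and mean
$G(\eta_p)$. Its variance is therefore $(1-|G(\eta_p)|^2)/M$, and
$\Ebb\,\MSE(G)=V_P/M$.
\end{proof}

\begin{corollary}[Expected $L_2$ norm]
In the setting of Theorem~\ref{thm:main},
$\Ebb\|g-\widehat g_{\widehat\theta}\|$ is less than the square root of the
right-hand side of \eqref{eq:main}.
\end{corollary}

\begin{proof}
Apply $(\Ebb Y)^2\le\Ebb Y^2$ to $Y=\|g-\widehat g_{\widehat\theta}\|$.
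\end{proof}

\subsection{Discussion of the proof}
The proof in \cite{DE} analyzes $F_\theta=|G-\widehat G_\theta|^2$. It bounds the
tail of $F_\theta$ (Lemma~3.3 and Appendix~B there) and proves a uniform
quadrature estimate for $F_\theta$ (Lemma~3.2 and Appendix~A). It then bounds the
quadrature sum by an exact loss, and compares that loss with the empirical one.

Here $G$ and $\widehat G_\theta$ are separated at the first step, so $F_\theta$
is never analyzed and no second loss is introduced. The tails enter directly as
the hypothesis \eqref{eq:window}, and a single use of
$\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ produces all three coefficients $4$, $2$, $2$.
Both proofs are elementary, and both use Plancherel's theorem, the variance of a
sample mean, and a Lipschitz bound on each cell. The saving lies in the
intermediate estimates.

The next two remarks compare the statements. The proof above uses neither.

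\begin{remark}[The constant $C'$]
In \cite{DE}, $C'$ is an unspecified constant, independent of $P$ and $\theta$,
such that
\begin{equation}
\label{eq:quad}
\Big|\int_IF_\theta\,d\eta-\sum_{p=1}^P\delta_pF_\theta(\eta_p)\Big|
\le\frac{C'C_1^2}{P}.
\end{equation}
Our value is such a constant, since it is a Lipschitz constant of every
$F_\theta$ on $I$. If some other constant satisfying \eqref{eq:quad} is
prescribed, the argument gives \eqref{eq:main} with that constant as well.
Indeed, let $H^\circ$ equal $H(\eta_p)$ on $I_p$ and $H$ outside $I$. Then
\eqref{eq:quad} gives
$\|G-\widehat G_\theta\|^2\le\|G^\circ-\widehat G_\theta^\circ\|^2+C'C_1^2/P$.
Now split at $S$ as before: for $H=G$ and $H=\widehat G_\theta$, the bound
$\|H^\circ-S\|^2<\varepsilon+C_1\MSE(H)$ is immediate from the definitions.
\end{remark}

\begin{remark}[The loss hypothesis]
The hypothesis in \cite{DE} is that $\Loss(\widehat\theta)\le\varepsilon_1$
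almost surely. That proof also works with a bound in expectation, and the
distinction matters for rates. For each $r>0$, with positive probability the
whole sample lies in an interval of length $r$, and then $|z_p|\ge1-r\eta'$ for
all $p$. Comparing with \eqref{eq:envelope} and letting $r\to0$, we see that the
almost-sure hypothesis forces
\[
\varepsilon_1\ge\frac1P\sum_{p=1}^P
\Big(\frac{s^2\eta_p^2}{1+s^2\eta_p^2}\Big)^2
\qquad\text{for every }M.
\]
By contrast, suppose that $\lambda=0$ and that $g$ belongs to the class being
searched. A minimizer then satisfies $\Loss(\widehat\theta)\le\MSE(G)$, so
Theorem~\ref{thm:main} applies with $\varepsilon_1=V_P/M$.
\end{remark}

\section{Pseudo-samples from dependent data}
\label{sec:pseudo}
Inequality \eqref{eq:pathwise} holds for every sample, however it was generated.
Suppose that, given an observed history $\mathcal H_N$, the points in
\eqref{eq:data} are i.i.d.\ from a resampling law with CF $G_N^\dagger$. Write
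$\Ebb^\dagger=\Ebb[\,\cdot\mid\mathcal H_N]$ and
\[
B_{P,N}^{(2)}=\frac1P\sum_{p=1}^P|G(\eta_p)-G_N^\dagger(\eta_p)|^2,\qquad
V_{P,N}^\dagger=\frac1P\sum_{p=1}^P\big(1-|G_N^\dagger(\eta_p)|^2\big).
\]

\begin{theorem}[Conditional error bound]
\label{thm:pseudo}
Assume (A2), (A3), \eqref{eq:window} and
$\Ebb^\dagger[\Loss(\widehat\theta)]\le\varepsilon_1$. Then
\[
\Ebb^\dagger\|g-\widehat g_{\widehat\theta}\|^2
<\frac1{2\pi}\Big(4\varepsilon
+C_1\Big(2\varepsilon_1+2B_{P,N}^{(2)}+\frac{2V_{P,N}^\dagger}{M}\Big)
+\frac{C'C_1^2}{P}\Big).
\]
\end{theorem}

\begin{proof}
Conditionally, $z_p$ has mean $G_N^\dagger(\eta_p)$ and variance
$(1-|G_N^\dagger(\eta_p)|^2)/M$. Thus
$\Ebb^\dagger\MSE(G)=B_{P,N}^{(2)}+V_{P,N}^\dagger/M$. Apply $\Ebb^\dagger$ to
\eqref{eq:pathwise}.
\end{proof}

In \cite[Theorem~4.1]{DE}, which passes through a further intermediate loss, the
inner bracket is $4\varepsilon_1+2B_{P,N}^{(2)}+4V_{P,N}^\dagger/M$.

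\section{Multi-dimensional extension}
\label{sec:multi}
In $\Rbb^d$, read $\eta x$ as the inner product and $|\cdot|$ as the Euclidean
norm. In \eqref{eq:cf}, replace $\sigma_k^2\eta^2$ and $b_\ell^2\eta^2$ by
$\eta^\top\Sigma_k\eta$ and $\eta^\top\Lambda_\ell\eta$, where $\Sigma_k$ and
$\Lambda_\ell$ are symmetric with eigenvalues in
$[\sigma_{\min}^2,\sigma_{\max}^2]$ and $[b_{\min}^2,b_{\max}^2]$, respectively.
The window $I=[-\eta',\eta']^d$ is divided into $P$ boxes with sides at most
$C_1/P^{1/d}$, each with one node.

As in \cite{DE}, assume that $d\le3$ or $K_{\mathcal L}=0$. In the first case the
envelope \eqref{eq:envelope} is square integrable. In the second, we may use the
envelope $e^{-\sigma_{\min}^2|\eta|^2/2}$. In both cases
$\widehat g_\theta\in L_2$, and all large windows satisfy \eqref{eq:window}.

\begin{theorem}[Error bound in dimension $d$]
Under the $d$-dimensional form of the hypotheses of Theorem~\ref{thm:main},
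\[
\Ebb\|g-\widehat g_{\widehat\theta}\|^2
<\frac1{(2\pi)^d}\Big(4\varepsilon
+C_1^d\Big(2\varepsilon_1+\frac{2V_P}{M}\Big)
+\frac{C_d'C_1^{d+1}}{P^{1/d}}\Big),\qquad
C_d'=8\sqrt d\,(L_G+L_\Theta).
\]
Under those of Theorem~\ref{thm:pseudo}, the same holds with $\Ebb^\dagger$ in
place of $\Ebb$ and $B_{P,N}^{(2)}+V_{P,N}^\dagger/M$ in place of $V_P/M$.
\end{theorem}

\begin{proof}
For a unit vector $u$, the map $t\mapsto\widehat G_\theta(tu)$ has the form
\eqref{eq:cf}--\eqref{eq:Theta}. Hence
$\int|u^\top x|\,\widehat g_\theta(x)\,dx\le L_\Theta$, and $\widehat G_\theta$
is again $L_\Theta$-Lipschitz. Each box has volume at most $C_1^d/P$ and diameter
at most $\sqrt d\,C_1/P^{1/d}$. For $H$ as in Lemma~\ref{lem:step}, integrating
\eqref{eq:cell} therefore gives
\[
\|H-S\|^2<\varepsilon+C_1^d\,\MSE(H)+\frac{4\sqrt d\,L\,C_1^{d+1}}{P^{1/d}}.
\]
Use this in \eqref{eq:pathwise}, with $(2\pi)^d$ in place of $2\pi$. The
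expectations of $\MSE(G)$ are computed as before.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}
The density-error bounds of \cite{DE} follow from one fact: a Lipschitz CF with a
small tail and a small misfit is close in $L_2$ to the step function of the data.
The sampling scheme enters only through $\Ebb\,\MSE(G)$. Estimating this quantity
for particular time-series models would give, through \eqref{eq:pathwise}, error
bounds for training directly on dependent observations.

\end{document}
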